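# The law of a convex $M$-estimator in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate in total variation the law of the minimizer of a convex, possibly non-differentiable, empirical risk, under an arbitrary compact convex constraint and an arbitrary convex penalty. We assume that the population risk is differentiable and that the scores have sub-exponential marginals and non-degenerate covariance. We also assume a quantitative non-lattice condition, which can be traded for a small random tilt of the objective.

For every $L$-Lipschitz loss in dimension $d$ and every $n\ge Cd^4L^2$, the law of the estimator is within $Cd^2L/\sqrt n$ of an explicit weighted Monge–Ampère measure of the population objective. This requires no curvature, no uniqueness of the population minimizer and no regularity of the constraint.

If, instead of the Lipschitz condition, the population Hessian is well conditioned and some population moments are smooth near the minimizer, the estimator is within $Cd/\sqrt n$ of a projected (or penalized) Gaussian vector. This last rate is optimal in both $n$ and $d$.

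## 1. Introduction

### 1.1. Preliminaries

Let $X_1,\dots,X_n$ be iid and let $\phi(x,\theta)$ be a loss that is convex in $\theta\in\mathbb R^d$. Write $\Phi(\theta)=\mathbb E[\phi(X_1,\theta)]$ and $\Phi_n(\theta)=n^{-1}\sum_i\phi(X_i,\theta)$. We study a minimizer $\hat\theta_n$ of $\Phi_n+h$, where $h$ is a deterministic convex function equal to $+\infty$ outside a compact convex set $\Theta$. Thus $h$ encodes a constraint, possibly together with a penalty, and it may depend on $n$. We set $F=\Phi+h$.

Brunel [7] found the weak limit of $\sqrt n(\hat\theta_n-\theta^*)$ for a fixed constraint in fixed dimension, $\theta^*$ being the population minimizer. His theorem requires a positive definite Hessian at $\theta^*$ and directional derivatives of the projection onto $\Theta$. He also raises the problem of approximating the whole law of $\hat\theta_n$ when $d$ grows with $n$. Removing these conditions and letting $d$ grow are two parts of one question: what is the law of $\hat\theta_n$ for a given $n$?

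We answer in total variation. This distance needs no normalization, so rates of convergence need not be known in advance. It also controls every event, such as the face of $\Theta$ on which $\hat\theta_n$ falls or the support of a Lasso solution.

Let $B(\theta)$ be the covariance matrix of a subgradient of $\phi(X_1,\cdot)$ at $\theta$, and let $\gamma_\Sigma$ be the density of $\mathcal N_d(0,\Sigma)$. For almost every $w\in\mathbb R^d$, the function $F(\theta)-w^\top\theta$ has a unique minimizer $T(w)$. Define
$$\nu_n(A)=\int_{\mathbb R^d}\mathbf 1_A(T(w))\,\gamma_{B(T(w))/n}(w)\,dw.\tag{1}$$
Where $F$ is smooth, $\nu_n$ has density $\gamma_{B(\theta)/n}(\nabla F(\theta))\det\nabla^2F(\theta)$. In general it also charges the faces of $\Theta$ and the kinks of $h$.

We prove two results under the conditions (S) and (N) of Section 1.4. Apart from differentiability of $\Phi$, these conditions only concern the law of the score at each single point.

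1. For every $L$-Lipschitz convex loss and $n\ge Cd^4L^2$, the law of $\hat\theta_n$ is within $Cd^2L/\sqrt n$ of $\nu_n$ (Theorem 1). The constant does not depend on the shape of $F$. The same bound therefore covers regular problems, flat risks, mixed rates, rough constraints, and weak or absent identification.

2. If $\nabla^2\Phi(\theta^*)$ is well conditioned and some population moments are smooth near $\theta^*$, the law of $\hat\theta_n$ is within $Cd/\sqrt n$ of that of a projected or penalized Gaussian vector, uniformly in $h$ (Theorem 2). The loss need not be Lipschitz or differentiable. The rate cannot be improved (Proposition 2).

The proofs start from the Kac–Rice formula, which involves the determinant of the empirical Hessian. For a non-smooth loss this Hessian does not concentrate. However, each monomial of its determinant involves at most $d$ observations, and the other observations supply a Gaussian density. The monomials in which no observation is repeated average to essentially $\det\nabla^2F$. The remaining ones are non-negative by convexity, and the main difficulty is to show that they are always small. This follows from a deterministic inequality, Proposition 1.

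### 1.2. Related works

Weak limits of convex $M$-estimators go back to [14, 20, 16], and the constrained case is treated in [12, 7]. For a real parameter, Ferger [10] characterizes the limit laws without assuming curvature. These works need far fewer moments than we do and no non-lattice condition, so our results do not contain theirs.

For losses with Lipschitz Hessians, Shao and Zhang [24] prove a normal approximation over convex sets at rate $d^{9/4}/\sqrt n$, under polynomial moment conditions. See [8] for improved bounds for nonlinear statistics and [3] for the Wasserstein distance. Much of the high-dimensional theory concerns linear functionals or summary statistics of the estimator [15, 5, 19, 28]. For sums of random vectors, the role of the condition $d^2/n\to0$ was identified by Portnoy [22].

Density formulas for $M$-estimators are classical [11, 25, 1]. Summing over subsets of $d$ observations and applying a local limit theorem to the others is the method of Bassett and Koenker [4] for median regression. It was recently used for a non-convex problem in [27]. Our expansion extends it to general convex losses and constraints. Our local limit theorem is a variant of the saddlepoint approximation of Katsevich [17] (see also [26]), adapted to laws without a density.

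Proposition 1 is in the spirit of the Chern–Levine–Nirenberg inequality [9], but its constant is independent of the reference convex function. Its proof uses an obstacle problem in place of a Calderón–Zygmund decomposition. That idea comes from the work of Ouyang, Spector and Stockdale [21] on Riesz transforms; see [13] for the Gaussian setting. The positivity that we combine it with also underlies the convexity of entropy along generalized geodesics [2].

### 1.3. Outline

Section 2 contains the tools. Section 3 treats general Lipschitz losses, and Section 4 gives the sharp result in growing dimension. The local limit theorem is proved in the appendix.

### 1.4. Notation and standard definitions/assumptions

1. The set $\Theta_0\subseteq\mathbb R^d$ is open and convex, and $\Theta\subset\Theta_0$ is compact and convex. For $\theta\in\Theta_0$, the loss $\phi(x,\theta)$ is measurable and integrable in $x$, and convex in $\theta$. The function $h$ is proper, lower semicontinuous, convex, and infinite outside $\Theta$.

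2. We let $g(x,\theta)$ be a measurable subgradient of $\phi(x,\cdot)$ at $\theta$. Where $\Phi$ is differentiable, the *score* $Y(\theta)=g(X_1,\theta)-\nabla\Phi(\theta)$ is centered. Its covariance is $B(\theta)$ and its third moment tensor is $\kappa(\theta)$.

3. Vectors carry the Euclidean norm, and matrices and tensors the operator norm. Jacobians are denoted by $D$. The total variation norm $\|\cdot\|_{TV}$ is normalized to agree with the $L^1$ norm on densities. We write $\mathcal L(\cdot)$ for a law and $(n)_k=n(n-1)\cdots(n-k+1)$.

4. Given $K\ge2$ and an open set $U\subseteq\Theta_0$, we use the following two conditions.

   **(S)** $\Phi$ is differentiable on $U$. For all $\theta\in U$ and all unit vectors $u$, we have $u^\top B(\theta)u\ge1/K$ and $\mathbb E\exp(|u^\top Y(\theta)|/K)\le2$.

   **(N)** For all $\theta\in U$, we have $|\mathbb E e^{i\xi^\top Y(\theta)}|\le1-1/K$ whenever $\|\xi\|\ge1$. Moreover, for some $m\le K$, the law of a sum of $m$ independent copies of $Y(\theta)$ dominates a measure with mass $1/K$ and density at most $K^d$.

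5. The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend **only on $K$**, as do the constants in $O(\cdot)$.

6. Let $Z\sim\mathcal N_d(0,I)$ be independent of the data. For $\tau>0$, $\hat\theta_{n,\tau}$ is the minimizer of $\Phi_n(\theta)+h(\theta)-\tau Z^\top\theta/n$. The estimator $\hat\theta_n=\hat\theta_{n,0}$ minimizes $\Phi_n+h$, with ties, if any, broken by maximizing $Z^\top\theta$. Both are almost surely well defined, because finite convex conjugates and support functions are differentiable almost everywhere.

7. We call $\tau$ *admissible* if either $\tau=0$ and (N) holds, or $\tau=\tau_n:=\sqrt{C_0d\log n}$. The constant $C_0$ is fixed in the appendix.

## 2. Key lemmas about deterministic and random convex functions

### 2.1. On the Hessian of one convex function relative to another

The next inequality bounds a quadratic expression in a Hessian by a linear one. The qualitative assumptions on $M$ do not affect its constant.

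**Proposition 1.** *Let $M$ and $f$ be smooth convex functions on $\mathbb R^d$ with bounded Hessians. Assume that $M$ is strongly convex and that $\|\nabla f\|\le L$. Let $\omega=e^{-\Psi}$ be a smooth probability density with $\|\nabla\Psi\|\le\beta$ and $0\preceq\nabla^2\Psi\preceq\beta^2I$. Then $J=\nabla^2f\,(\nabla^2M)^{-1}$ satisfies*
$$\int\big[(\operatorname{tr}J)^2-\operatorname{tr}(J^2)\big]\,\omega(\nabla M)\det\nabla^2M\,d\theta\le7\beta L\int\operatorname{tr}J\;\omega(\nabla M)\det\nabla^2M\,d\theta .$$

*Proof.* Use $y=\nabla M(\theta)$ as the variable. All integrals below are with respect to $\omega(y)\,dy$.

Set $A(y)=\nabla^2M(\theta)$ and $G(y)=\nabla f(\theta)$. Then $DG=J$, and $\rho:=\operatorname{div}G=\operatorname{tr}J$ is bounded and non-negative. Put $a=\nabla\Psi^\top G$, so that $|a|\le\beta L$. Integration by parts gives $m:=\int\rho=\int a\le\beta L$.

For a vector field $V$, write $\mathcal DV=\operatorname{div}V-\nabla\Psi^\top V$. If $V$ is compactly supported and in $H^1$, two integrations by parts give
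$$\int(\mathcal DV)^2=\int\operatorname{tr}\big((DV)^2\big)+\int V^\top\nabla^2\Psi\,V.\tag{2}$$
By a cutoff argument, (2) also holds for $G$, which is bounded with bounded Jacobian.

**Step 1: an obstacle problem.** Let $\lambda=2\beta L$. Minimize
$$\int\Big[\tfrac12\nabla u^\top A\nabla u+(\lambda-\rho)u\Big]$$
over non-negative $u\in H^1(\omega)$. With $\bar u=\int u\ge0$, the linear term equals $(\lambda-m)\bar u-\int\rho(u-\bar u)$. Log-concave probability measures satisfy a Poincaré inequality [6], and $\lambda>m$. Hence the functional is coercive and has a minimizer $u$.

The operator is uniformly elliptic with smooth coefficients, and $\lambda-\rho$ is bounded. Interior regularity for the obstacle problem [18, Chapter IV] therefore gives $u\in H^2_{\rm loc}$, and
$$\mu:=\rho+\mathcal D(A\nabla u)\le\lambda\quad\text{a.e., with equality on }\Omega=\{u>0\}.$$
Almost everywhere outside $\Omega$, both $\nabla u$ and $\nabla^2u$ vanish, so $\mu=\rho$ there. Thus $0\le\mu\le\lambda$. Since $A\nabla u\in L^2(\omega)$, testing against cutoffs gives $\int\mu=m$. In particular, $\omega(\Omega)\le m/\lambda$.

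**Step 2: the corrected field.** Let $V=G+A\nabla u$, so that $\mathcal DV=\mu-a$. As a function of $\theta$, $V$ is the gradient of $f+u\circ\nabla M$. Hence $DV=HA^{-1}$ with $H$ symmetric, and
$$\operatorname{tr}\big((DV)^2\big)=\|A^{-1/2}HA^{-1/2}\|_F^2\ge c_M\|DV\|_F^2$$
for some $c_M>0$, where $\|\cdot\|_F$ is the Frobenius norm. For a cutoff $\chi$, it follows that $\operatorname{tr}((D(\chi V))^2)\ge-\|\nabla\chi\|^2\|V\|^2/c_M$.

Apply (2) to $\chi V$ and let $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$. We obtain
$$\int(\mu-a)^2\ge\int V^\top\nabla^2\Psi\,V\ge\int_{\Omega^c}G^\top\nabla^2\Psi\,G .$$

**Step 3: conclusion.** Subtract this inequality from (2) for $G$, where $\mathcal DG=\rho-a$. This gives
$$\int\big[\rho^2-\operatorname{tr}(J^2)\big]\le\int\mu^2+2\int(\rho-\mu)a+\int_\Omega G^\top\nabla^2\Psi\,G\le\Big(\lambda+4\beta L+\frac{\beta^2L^2}\lambda\Big)m\le7\beta Lm.\qquad\square$$

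### 2.2. Smoothing

Fix a compact convex set $\Theta_1\subset\Theta_0$ whose interior contains $\Theta$. Let $\ell(x)$ be the Lipschitz constant of $\phi(x,\cdot)$ on $\Theta_1$. It is integrable, because convexity bounds it in terms of finitely many values of $|\phi(x,\cdot)|$.

The function $\theta\mapsto\inf_{\theta'\in\Theta_1}\{\phi(X_i,\theta')+\ell(X_i)\|\theta-\theta'\|\}$ is a convex, $\ell(X_i)$-Lipschitz extension of the loss from $\Theta_1$ to $\mathbb R^d$. Let $f_i$ be its convolution with a smooth even probability density supported in the ball of radius $\varepsilon$.

Let $h_\delta$ be the Moreau envelope $\inf_{\theta'}\{h(\theta')+\|\theta-\theta'\|^2/(2\delta)\}$, mollified in the same way at scale $\delta$, plus $\delta\|\theta\|^2$. It is smooth and strongly convex, its Hessian is bounded, and
$$h_\delta(\theta)\ge\min h+\operatorname{dist}(\theta,\Theta)^2/(2\delta).\tag{3}$$

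We use the following notation, usually omitting the argument $\theta$:
$$\tilde\Phi=\mathbb Ef_1,\qquad\tilde F=\tilde\Phi+h_\delta,\qquad w=\nabla\tilde F,\qquad M=nh_\delta+\sum_{i=1}^nf_i,$$
$$Y_i=\nabla f_i-\nabla\tilde\Phi,\qquad H_i=\nabla^2f_i,\qquad H_0=\nabla^2h_\delta .$$
Thus $\nabla M=nw+\sum_iY_i$. For $\tau>0$, let $\tilde\theta$ be the solution of $\nabla M(\theta)=\tau Z$.

**Lemma 1.**

*(i) As $\varepsilon,\delta\to0$, we have $\tilde\theta\to\hat\theta_{n,\tau}$ almost surely and $(\nabla\tilde F)^{-1}\to T$ almost everywhere.*

*(ii) As $\tau\to0$, we have $\hat\theta_{n,\tau}\to\hat\theta_n$ almost surely.*

*(iii) Under (S), $B$ is continuous on $U$. As $\varepsilon\to0$, $Y_1(\theta)\to Y(\theta)$ in $L^2$, uniformly on compact subsets of $U\cap\operatorname{int}\Theta_1$.*

*Proof.* (i) The Moreau envelopes increase to $h$, and mollification changes them by at most $\delta$. Suppose that convex functions $f^\varepsilon$ converge uniformly to a finite convex function $f$. By (3), the minimizers of $f^\varepsilon+h_\delta$ stay bounded. By the monotone convergence of the envelopes, all their cluster points minimize $f+h$. Uniqueness of the limiting minimizers gives (i).

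(ii) Every cluster point of $\hat\theta_{n,\tau}$ minimizes $\Phi_n+h$, and $Z^\top\hat\theta_{n,\tau}\ge Z^\top\hat\theta_n$.

(iii) At each $\theta\in U$, the loss is almost surely differentiable, and its subgradients at points tending to $\theta$ then converge to its gradient [7, Appendix A]. So $Y(\cdot)$ is continuous in probability, hence in $L^2$ by (S). Finally, $Y_1$ is a mollification of $Y$. $\square$

The total variation norm is lower semicontinuous under weak convergence. It is therefore enough to prove bounds for $\tilde\theta$, with $\tau=\tau_n$, or with $0<\tau\le1$ under (N). With everything else fixed, we may take $\delta$, and then $\varepsilon$, as small as we like.

### 2.3. On the density of the minimizer

The mixed discriminant $\mathsf D$ is the symmetric $d$-linear form on matrices such that $\mathsf D(A,\dots,A)=\det A$. It is non-negative on positive semi-definite matrices. Hence the polynomial
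$$\mathcal P(t_1,\dots,t_n)=\det\Big(nH_0+\sum_it_iH_i\Big)$$
has non-negative coefficients.

For $I\subseteq\{1,\dots,n\}$ with $|I|\le d$, let $m_I$ be the coefficient of $\prod_{i\in I}t_i$. Let $R_I$ be the sum of the coefficients of all other monomials whose set of variables is exactly $I$. Both depend only on $(X_i)_{i\in I}$, and $\det\nabla^2M=\sum_I(m_I+R_I)$.

Put $s_I=\sum_{i\in I}Y_i$, and let $q_N$ be the density of $Y_1+\dots+Y_N+\tau Z$. For fixed $\theta$, define a law for a pair $(k,s)$ by
$$\mathbb E^\circ[\psi(k,s)]=\frac1{\det\nabla^2\tilde F}\sum_{k=0}^d\binom dk\mathbb E\big[\mathsf D(H_1,\dots,H_k,H_0,\dots,H_0)\,\psi(k,Y_1+\dots+Y_k)\big].$$
By independence and multilinearity, this is a probability law.

**Lemma 2.** *Let $n\ge d$. The density of $\tilde\theta$ is $p=p_1+p_2$, where*
$$p_1=n^d\det\nabla^2\tilde F\;\mathbb E^\circ\Big[\frac{(n)_k}{n^k}\,q_{n-k}(-nw-s)\Big],\qquad p_2=\sum_I\mathbb E\big[R_I\,q_{n-|I|}(-nw-s_I)\big]\ge0.$$
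*If the loss is $L$-Lipschitz and $\omega$ is as in Proposition 1, then for every sample and every $y\in\mathbb R^d$,*
$$\int\Big(\sum_IR_I\Big)\,\omega(\nabla M-y)\,d\theta\le4\beta Ld.\tag{4}$$

*Proof.* The map $\nabla M$ is a diffeomorphism, so $p=\mathbb E[\gamma_{\tau^2I}(\nabla M)\det\nabla^2M]$. Expand the determinant. In the term indexed by $I$, integrating out the observations outside $I$ turns the Gaussian factor into $q_{n-|I|}(-nw-s_I)$. For $I=\{1,\dots,k\}$,
$$m_I=\frac{d!}{(d-k)!}\,n^{d-k}\,\mathsf D(H_1,\dots,H_k,H_0,\dots,H_0).$$
Since $\binom nk\frac{d!}{(d-k)!}=(n)_k\binom dk$, the formula for $p$ follows.

Let $J_i=H_i(\nabla^2M)^{-1}$. Every monomial counted in some $R_I$ has degree at least two in one of its variables. Hence
$$\sum_IR_I\le\frac12\sum_i\partial_{t_i}^2\mathcal P(1,\dots,1)=\frac12\det\nabla^2M\sum_i\big[(\operatorname{tr}J_i)^2-\operatorname{tr}(J_i^2)\big].$$
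Apply Proposition 1 to each $f_i$ with the weight $\omega(\cdot-y)$, and use $\sum_i\operatorname{tr}J_i\le d$. $\square$

### 2.4. A local limit theorem

Writing $B=B(\theta)$ and $\kappa=\kappa(\theta)$, define the odd polynomial
$$\mathcal E_\theta(z)=\tfrac16\kappa[B^{-1}z,B^{-1}z,B^{-1}z]-\tfrac12\operatorname{tr}\big(B^{-1}\kappa[B^{-1}z,\cdot,\cdot]\big).$$
With $r^2=d+\|z\|^2$, condition (S) gives $|\mathcal E_\theta(z)|\le Cr^3$ and $\|\nabla\mathcal E_\theta(z)\|\le Cr^2$.

**Lemma 3.** *Assume (S) and $d(d+\tau^2)\le cn$. Let $\theta$ range over a compact subset of $U\cap\operatorname{int}\Theta_1$, and let $\varepsilon$ be small enough. If $\tau=\tau_n$, then for $n-d\le N\le n$ and $\|z\|\le c\sqrt n$,*
$$-C\,\frac{r^2(r^2+\tau^2)}n\le\log\frac{n^{d/2}q_N(\sqrt n\,z)}{\gamma_{B(\theta)}(z)}-\frac{\mathcal E_\theta(z)}{\sqrt n}\le C\,\frac{r^2(r^2+\tau^2)}n .$$
*If (N) holds, the lower bound is also valid for each $\tau\in(0,1]$.*

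## 3. Lipschitz losses without curvature

**Theorem 1.** *Assume that $\phi(x,\cdot)$ is $L$-Lipschitz on $\Theta_0$ for all $x$. Assume that (S) holds and that $\tau$ is admissible, with $U=\Theta_0$. If $n\ge Cd^4L^2$, then for every $h$ as in Section 1.4,*
$$\big\|\mathcal L(\hat\theta_{n,\tau})-\nu_n\big\|_{TV}\le\frac{Cd^2L}{\sqrt n}.$$

**Remark 1 (on the assumptions of the theorem).**

- The exponential moment in (S) is automatic if $K\ge3L$. We state it separately to keep track of the dimension.
- For $\tau=0$, some condition like (N) is necessary, since a mean of Bernoulli variables is discrete.
- Condition (N) allows atoms. It also allows some singular scores, such as uniformly distributed unit vectors in dimension $d\ge2$, by taking $m=2$.

**Remark 2 (on the conclusion of the theorem).**

- It is part of the conclusion that $\nu_n$ has total mass close to $1$. This is not apparent from (1), because $B(T(w))$ may vary by a constant factor as $w$ moves by $n^{-1/2}$.
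- For a fixed problem with a unique minimizer $\theta^*$, we have $B(T(w))\to B(\theta^*)$ as $w\to0$. Then $\nu_n$ is asymptotically the law of $T(W)$ with $W\sim\mathcal N_d(0,B(\theta^*)/n)$. Example 1 shows that this simplification does not hold uniformly.
- The order $n^{-1/2}$ is optimal. Take $d=1$, $\phi(x,\theta)=\theta^2/2-x\theta$ and $\Theta=[-1,1]$. Let $X_1$ be centered and bounded, with a bounded density and a non-zero third moment. Then $\nu_n$ is symmetric, while $|\mathbb P(\hat\theta_n\le0)-1/2|$ is of order $n^{-1/2}$ by the Edgeworth expansion.

**Example 1 (weak identification).** Let $\Theta=[-1,1]\times[0,1]$, with no penalty. Let $X_1=(\sigma,\xi)$, where $\sigma$ is a random sign and $\xi$ is independent and uniform on $[-1,1]^2$. Take
$$\phi(X_1,\theta)=\xi^\top\theta+\sqrt{n^{-2}+(\theta_1-\sigma\theta_2/n)^2}.$$
The assumptions, including (N), hold with $K$ and $L$ independent of $n$.

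Since $|\partial_2\Phi|\le1/n$, the second coordinate of $T(z/\sqrt n)$ is eventually $\mathbf 1\{z_2>0\}$ when $z_2\ne0$. The entry $B_{11}(T(z/\sqrt n))$ tends to $1/3$ if $z_2<0$ and to $5/6$ if $z_2>0$. So the second coordinate of $\hat\theta_n$ is asymptotically a fair coin. Given this coin, $\sqrt n\,\partial_1\Phi(\hat\theta_n)$ is asymptotically normal with variance $1/3$ or $5/6$. Freezing $B$ at any one point would make these two variances equal.

*Proof of Theorem 1.* Since $L^2\ge\operatorname{tr}B\ge d/K$, the assumption on $n$ ensures that $n$ is large, that $d\le n^{1/5}$ and that $2dL\le\sqrt n$.

We work with the smoothed problem. Always $\|Y_i\|\le2L$, so $\|s_I\|\le2dL$. Put
$$r^2=d+n\|w\|^2,\qquad w_0^2=\frac{C_1d\log n}n,\qquad\mathcal B=\{\theta:\|w\|\le w_0\},$$
where $C_1$ is large. Note that $w_0\le3L$.

On $\{\|w\|\le3L\}$ we have $\|\nabla h_\delta\|\le4L$. By convexity and (3), this set lies in a fixed compact subset of $\operatorname{int}\Theta_1$ for all small $\delta$. So Lemma 3 applies on it. Define
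$$\nu=\mathbf 1_{\mathcal B}\;\gamma_{B/n}(w)\det\nabla^2\tilde F .$$
In the variable $z=\sqrt n\,w$, we have
$$\nu\,d\theta\le C^de^{-c\|z\|^2}dz.\tag{5}$$
Steps 1 to 3 treat the case $\tau=\tau_n$.

**Step 1: the multilinear terms.** On $\mathcal B$ we have $r^2+\tau^2\le Cd\log n\le C\sqrt n$. Shifting the argument of $\gamma_B$ by $s/\sqrt n$ changes its logarithm by $O(rdL/\sqrt n)$. Also, $1-d^2/n\le(n)_k/n^k\le1$. Lemmas 2 and 3 therefore give
$$e^{-\Delta}\nu\le p_1\le e^{\Delta}\nu\quad\text{on }\mathcal B,\qquad\Delta=C\,\frac{r^3+rdL}{\sqrt n}.\tag{6}$$
We claim that
$$\int\Delta e^\Delta\nu\,d\theta\le\frac{Cd^{3/2}L}{\sqrt n}.\tag{7}$$

On $\mathcal B$ we have $\Delta\le Cr$ and $\Delta\le Cr^3dL/\sqrt n$. By (5), the region $r^2>C_2d$ contributes at most $CdL/\sqrt n$ if $C_2$ is large enough.

On the region $r^2\le C_2d$, we have $\Delta\le Cd^{3/2}L/\sqrt n\le C$, and $\nu\le Cp$ by (6). This proves (7). Consequently, $\int_{\mathcal B}|p_1-\nu|\le Cd^{3/2}L/\sqrt n$.

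**Step 2: the terms with a repeated observation.** Let $\beta=d/\sqrt n$ and $\omega(y)\propto\exp(-\sqrt{1+\beta^2\|y\|^2})$. This density satisfies the assumptions of Proposition 1. Comparing it with $e^{-\beta\|y\|}$ gives $\int\|y\|\,\omega(y)\,dy\le ed/\beta$. So the ball of radius $6\sqrt n$ has $\omega$-mass at least $1/2$.

Let $\theta\in\mathcal B$, $x=-nw-s_I$ and $N=n-|I|$. Since $(d\log n)^{3/2}\le C\sqrt n$, Lemma 3 shows that $q_N$ is within a constant factor of $\gamma_{nB}$ on the ball of radius $6\sqrt n$ around $x$. Moreover,
$$\tfrac12\big(\gamma_{nB}(x+y)+\gamma_{nB}(x-y)\big)\ge\gamma_{nB}(x)\,e^{-K\|y\|^2/(2n)}.$$
As $\omega$ is even, it follows that $q_N(x)\le C(q_N*\omega)(x)$.

Insert this bound in $p_2$ and undo the conditioning used in Lemma 2. By (4),
$$\int_{\mathcal B}p_2\le C\,\mathbb E\int\Big(\sum_IR_I\Big)\,\omega(\nabla M-\tau Z)\,d\theta\le C\beta Ld=\frac{Cd^2L}{\sqrt n}.$$

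**Step 3: the tails.** At $\tilde\theta$ we have $nw=\tau Z-\sum_iY_i$. Hence
$$\mathbb P(\|w(\tilde\theta)\|>3L)\le\mathbb P(\tau\|Z\|>nL)\le C/n.$$

Now suppose that $w_0<\|w\|\le3L$. Then $x=-nw-s_I$ has norm at least $nw_0/2$. By Jensen's inequality, the $Y_i$ satisfy the exponential moment bound in (S). Bernstein's inequality and a $1/2$-net of the sphere give, for $C_1$ large,
$$q_N(x)\le\mathbb P\Big(\Big\|\sum_{i\le N}Y_i\Big\|\ge\frac{nw_0}4\Big)+e^{-n^2w_0^2/(32\tau^2)}\le5^de^{-cnw_0^2}+e^{-cn}\le n^{-3d}.$$
On the same region, $\|\nabla M\|\le5nL$. So the integral of $\det\nabla^2M$ over it is at most $(10nL)^d\le n^{2d}$. By Lemma 2, $\int_{\mathcal B^c}p\le C/n$.

**Step 4: conclusion.** For $\tau=\tau_n$, we have shown that $\int|p-\nu|\le Cd^2L/\sqrt n$. In particular,
$$\Big|1-\int\nu\Big|\le\frac{Cd^2L}{\sqrt n}.\tag{8}$$
The function $\nu$ does not depend on $\tau$.

Now assume (N) and let $0<\tau\le1$. The lower bound in (6) still holds, so $\int(\nu-p)_+\le\int\Delta\nu$. By (7) and (8),
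$$\int|p-\nu|=2\int(\nu-p)_++1-\int\nu\le\frac{Cd^2L}{\sqrt n}.$$

Finally, take $w$ as the variable of integration. By Lemma 1, as the smoothing is removed, $\nu\,d\theta$ converges weakly to the measure obtained from (1) by restricting to $\|w\|\le w_0$. The omitted part has mass at most $1/n$, by the Gaussian bound used in (5). Lemma 1 and lower semicontinuity complete the proof. $\square$

## 4. A sharp central limit theorem in growing dimension

**Theorem 2.** *Let $\theta^*$ minimize $F$, and suppose that the open ball $U$ with center $\theta^*$ and radius $1/K$ lies in $\Theta_0$. Assume (S), that $\tau$ is admissible, and the following.*

*(i) $\Phi$ is twice differentiable on $U$, and the eigenvalues of $S=\nabla^2\Phi(\theta^*)$ lie in $[1/K,K]$.*

*(ii) $B$ is differentiable on $U$, and $\nabla^2\Phi$, $B$, $DB$ and $\kappa$ are $K$-Lipschitz on $U$.*

*(iii) For all $\theta'\in U$ and all unit vectors $u$, the map $\theta\mapsto\mathbb E[(u^\top Y(\theta'))^2g(X_1,\theta)]$ is $K$-Lipschitz on $U$.*

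*Let $W\sim\mathcal N_d(0,B(\theta^*)/n)$ and*
$$\bar\theta_n=\operatorname*{argmin}_\theta\Big\{(\nabla\Phi(\theta^*)-W)^\top\theta+\tfrac12(\theta-\theta^*)^\top S(\theta-\theta^*)+h(\theta)\Big\}.$$
*Then*
$$\big\|\mathcal L(\hat\theta_{n,\tau})-\mathcal L(\bar\theta_n)\big\|_{TV}\le C\sqrt{\frac{d(d+\tau^2)}n}.$$
*In particular, under (N), the bound for $\hat\theta_n$ is $Cd/\sqrt n$.*

**Remark 3 (on the assumptions of the theorem).**

- Conditions (i)–(iii) concern expectations only. The loss need not be differentiable, and $h$ may be arbitrarily rough.
- Compactness of $\Theta$ is not essential here. If $\Theta$ is only closed, restrict $h$ to the closed ball of radius $1/(2K)$ around $\theta^*$. The point $\bar\theta_n$ is interior to this ball with probability $1-O(d/n)$. By the theorem, so is the restricted estimator, up to the stated error. By convexity, it then solves the unrestricted problem.

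**Remark 4 (on the conclusion of the theorem).** Suppose that there is no penalty, and let $\pi^S$ denote projection for the scalar product defined by $S$. Then
$$\sqrt n(\bar\theta_n-\theta^*)=\sqrt n\,\pi^S_{\Theta-\theta^*}\big(-S^{-1}\nabla\Phi(\theta^*)+S^{-1}W\big).$$
This is the difference quotient whose limit appears in [7]. Theorem 2 applies whether or not that limit exists.

**Example 2 (penalized quantile regression).** Let $X_1=(\mathsf x,\mathsf y)$ and use the quantile loss of level $\alpha\in(0,1)$, minus its value at $\theta=0$. Then $g=\mathsf x\,(\mathbf 1\{\mathsf y\le\mathsf x^\top\theta\}-\alpha)$. Assume the following, with bounds independent of $d$.

- The coordinates of $\mathsf x$ are independent and centered, with bounded densities and bounded sub-exponential norms.
- The conditional density of $\mathsf y$ given $\mathsf x$ is uniformly bounded and Lipschitz.
- The smallest eigenvalue of $\nabla^2\Phi(\theta^*)$ is bounded below.

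The law of $g$ is dominated by the sum of the laws of $(1-\alpha)\mathsf x$ and $-\alpha\mathsf x$. So its density is at most exponential in $d$, and its one-dimensional marginals are sub-exponential and have bounded densities [23]. A real variable with bounded density and variance has variance bounded below, and its characteristic function is bounded away from $1$ in modulus outside $(-1,1)$. This gives (S) and (N).

The moments of $g$ of order at most three are affine in quantities $\mathbb E[\Pi(\mathsf x)\mathbf 1\{\mathsf y\le\mathsf x^\top\theta\}]$, where $\Pi$ is a product of unit linear forms. These have bounded and Lipschitz gradients, which gives (i) and (ii). Condition (iii) follows by conditioning on $\mathsf x$, since $|u^\top Y(\theta')|\le|u^\top\mathsf x|+\mathbb E|u^\top\mathsf x|$.

The bound $Cd/\sqrt n$ therefore holds for every convex constraint and penalty. For an $\ell_1$ penalty, it covers the joint law of the selected variables and their coefficients.

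*Proof of Theorem 2.* We may assume that $d(d+\tau^2)\le cn$, since otherwise the bound is trivial. Choose $\Theta_1$ to contain the ball of radius $1/(2K)$ around $\theta^*$. We work with the smoothed problem, with $\tau=\tau_n$, or with $0<\tau\le1$ under (N).

Write $B_*=B(\theta^*)$, $\dot B=DB(\theta^*)$ and $t=\theta-\theta^*$. Let $\bar\Phi(\theta)=\nabla\Phi(\theta^*)^\top t+\frac12t^\top St$, and define
$$z=\sqrt n\,\nabla(\bar\Phi+h_\delta),\qquad\bar S=S+H_0,\qquad a=B_*^{-1}z,\qquad b=\nabla\tilde\Phi-\nabla\bar\Phi,$$
$$r^2=d+\|z\|^2,\qquad\Delta=r^2(r^2+\tau^2)/n .$$
The map $\theta\mapsto z$ is a diffeomorphism, and $\partial\theta/\partial z=\bar S^{-1}/\sqrt n$. If $z\sim\mathcal N_d(0,B_*)$, then $\theta$ has density
$$\bar p=n^{d/2}\gamma_{B_*}(z)\det\bar S .$$
As in Lemma 1, this law converges weakly to $\mathcal L(\bar\theta_n)$ as $\delta\to0$. Denote expectation under $\bar p$ by $\bar{\mathbb E}$. We have $\bar{\mathbb E}\Delta\le Cd(d+\tau^2)/n$ and $(\int|p-\bar p|)^2\le8(1-\int\sqrt{p\bar p})$. It is thus enough to prove
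$$\int\sqrt{p\bar p}\ge1-C\,\bar{\mathbb E}\Delta.\tag{9}$$

The point $\theta^*$ also minimizes $\bar\Phi+h$. For small $\delta$, the point where $z=0$ is therefore within $n^{-1/2}$ of $\theta^*$, and strong convexity gives $\|t\|\le Cr/\sqrt n$.

We restrict attention to the region $r^4\le n$, where $\|t\|\le1/(4K)$. There, for small $\varepsilon$,
$$\|b\|\le Cr^2/n,\qquad\|Db\|\le Cr/\sqrt n,\qquad\nabla^2\tilde F=\bar S+Db\succeq I/(2K).\tag{10}$$

**Step 1: the moments of $s$.** Put $\tilde\Gamma[u]=\mathbb E[(u^\top Y_1)H_1]$, and let $u$ be a unit vector.

Mollifying the map in (iii) shows that $\mathbb E[(u^\top Y(\theta'))^2H_1]\preceq KI$. Since $Y_1$ is an average of vectors $Y(\theta')$, Jensen's inequality gives $\mathbb E[(u^\top Y_1)^2H_1]\preceq KI$. As $\pm2\tilde\Gamma[u]\preceq\mathbb EH_1+\mathbb E[(u^\top Y_1)^2H_1]$, we also get $\|\tilde\Gamma[u]\|\le C$.

Let $Q=(\nabla^2\tilde F)^{-1}$. Multilinearity of $\mathsf D$, together with the formulas for the first two derivatives of a determinant, gives
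$$\mathbb E^\circ[u^\top s]=\operatorname{tr}(Q\tilde\Gamma[u]),$$
$$\mathbb E^\circ[(u^\top s)^2]=\operatorname{tr}\big(Q\,\mathbb E[(u^\top Y_1)^2H_1]\big)+\big(\operatorname{tr}(Q\tilde\Gamma[u])\big)^2-\operatorname{tr}\big((Q\tilde\Gamma[u])^2\big).$$
The last trace is non-negative. Hence $\|\mathbb E^\circ s\|\le Cd$, and each coordinate of $s$ has variance at most $Cd$. Therefore
$$\mathbb E^\circ\|s\|^2\le Cd^2.\tag{11}$$

**Step 2: a pointwise bound.** By Lemma 2, $p/\bar p\ge\mathbb E^\circ\mathcal R$, where
$$\mathcal R=\frac{(n)_k}{n^k}\cdot\frac{n^{d/2}q_{n-k}(-\sqrt n(z+\eta))}{\gamma_{B_*}(z)}\cdot\frac{\det\nabla^2\tilde F}{\det\bar S},\qquad\eta=\sqrt n\,b+\frac s{\sqrt n}.$$
Define
$$\Xi=\operatorname{tr}(\bar S^{-1}Db)-\sqrt n\,a^\top b+\tfrac12a^\top\dot B[t]a-\tfrac12\operatorname{tr}(B_*^{-1}\dot B[t]).$$
We claim that, for all $k\le d$ and all $s$,
$$\sqrt{\mathcal R}\ge1+\frac12\Big(\Xi-\frac{\mathcal E_{\theta^*}(z)+a^\top s}{\sqrt n}\Big)-C\Big(\Delta+\frac{\|s\|^2}n\Big).\tag{12}$$

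Suppose first that $\|s\|\le r\sqrt n$, so that $\|\eta\|\le Cr$. By (ii) and (10),
$$\log\frac{\gamma_{B(\theta)}(z+\eta)}{\gamma_{B_*}(z)}=-a^\top\eta+\tfrac12a^\top\dot B[t]a-\tfrac12\operatorname{tr}(B_*^{-1}\dot B[t])+O(\|\eta\|^2+r^2\|t\|^2),$$
$$\mathcal E_\theta(z+\eta)=\mathcal E_{\theta^*}(z)+O(r^3\|t\|+r^2\|\eta\|),$$
$$\log\frac{\det\nabla^2\tilde F}{\det\bar S}=\operatorname{tr}(\bar S^{-1}Db)+O(dr^2/n).$$
Here $\|\eta\|^2\le C(r^4+\|s\|^2)/n$. These expansions, the lower bound of Lemma 3 and the inequality $e^{x/2}\ge1+x/2$ give (12).

Suppose next that $\|s\|>r\sqrt n$. The first two terms on the right of (12) are then $O(r^2+r\|s\|/\sqrt n)=O(\|s\|^2/n)$. So the right side is negative once $C$ is large, and (12) holds again.

Now take $\mathbb E^\circ$ in (12). Use Jensen's inequality, (11) and $\|Q-\bar S^{-1}\|\le Cr/\sqrt n$. This yields
$$\sqrt{p/\bar p}\ge1+\frac12\Big(\Xi-\frac{\operatorname{tr}(\bar S^{-1}\tilde\Gamma[a])}{\sqrt n}-\frac{\mathcal E_{\theta^*}(z)}{\sqrt n}\Big)-C\Delta.\tag{13}$$
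The terms in parentheses can be as large as $d^{3/2}/\sqrt n$. We show that they cancel on average.

**Step 3: identification of $\tilde\Gamma$.** Let $\tilde B=\mathbb E[Y_1Y_1^\top]$. Differentiating $\tilde B$ and using the symmetry of $H_1$ gives
$$\tilde\Gamma[u]_{ij}=\frac12\sum_k\big(\partial_i\tilde B_{jk}+\partial_j\tilde B_{ik}-\partial_k\tilde B_{ij}\big)u_k.\tag{14}$$
Define $\Gamma$ by the same formula with $B$ in place of $\tilde B$, and let $\Gamma_*$ be its value at $\theta^*$. By Lemma 1, $\tilde B\to B$ uniformly as $\varepsilon\to0$. Since $\tilde\Gamma$ is bounded, $\tilde\Gamma\to\Gamma$ weak-$*$ in $L^\infty$.

Let $\chi=\min\{1,(2-2r^4/n)_+\}$. This is an even function of $z$, supported in $\{r^4\le n\}$. It satisfies $\bar{\mathbb E}[1-\chi]\le C\bar{\mathbb E}\Delta$ and $\|\nabla_z\chi\|\le8r^3/n$.

Multiply (13) by $\chi$ and take $\bar{\mathbb E}$. The term with $\mathcal E_{\theta^*}$ vanishes by symmetry. The functions $\chi$, $\bar p$, $\bar S$ and $a$ do not depend on $\varepsilon$. So, for small $\varepsilon$, we may replace $\tilde\Gamma$ by $\Gamma$ at a cost of at most $1/n$. By (ii), we may then replace $\Gamma$ by $\Gamma_*$ at a pointwise cost of $Cdr\|t\|/\sqrt n\le C\Delta$. Thus
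$$\int\sqrt{p\bar p}\ge1+\frac12\bar{\mathbb E}\Big[\chi\Big(\Xi-\frac{\operatorname{tr}(\bar S^{-1}\Gamma_*[a])}{\sqrt n}\Big)\Big]-C\,\bar{\mathbb E}\Delta.\tag{15}$$

**Step 4: integration by parts.** View $t$ and $b$ as functions of $z$. By (14), $a^\top\Gamma_*[a]t=\frac12a^\top\dot B[t]a$, and
$$\operatorname{div}_z(\Gamma_*[a]t)=\tfrac12\operatorname{tr}(B_*^{-1}\dot B[t])+\operatorname{tr}(\bar S^{-1}\Gamma_*[a])/\sqrt n .$$
Also, $\operatorname{div}_z(\sqrt n\,b)=\operatorname{tr}(\bar S^{-1}Db)$. The expression in parentheses in (15) is therefore exactly
$$\operatorname{div}_zV-a^\top V,\qquad V=\sqrt n\,b-\Gamma_*[a]t .$$
Gaussian integration by parts gives $\bar{\mathbb E}[\chi(\operatorname{div}_zV-a^\top V)]=-\bar{\mathbb E}[V^\top\nabla_z\chi]$. On the support of $\chi$ we have $\|V\|\le Cr^2/\sqrt n\le C$, so this quantity is $O(\bar{\mathbb E}\Delta)$.

This proves (9). Lemma 1 and lower semicontinuity complete the proof. $\square$

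**Proposition 2.** *There are absolute constants $K$, $c$ and $n_0$ with the following property. For all $n\ge n_0$ and $2\le d\le\sqrt n$, some problem satisfies (N) and the assumptions of Theorem 2, and has $\|\mathcal L(\hat\theta_n)-\mathcal L(\bar\theta_n)\|_{TV}\ge cd/\sqrt n$.*

*Proof.* Let $X_1\sim\mathcal N_d(0,I)$. Let $\Theta_0$ be the open ball of radius $2$ and $\Theta$ the closed unit ball, with no penalty. Take
$$\phi(x,\theta)=\tfrac12\|\theta\|^2+\tfrac1{24}\theta_1\|\theta\|^2-x^\top\theta .$$
On $\Theta_0$, the Hessian has eigenvalues in $[1/2,3/2]$, and $Y(\theta)=-X_1$. So the assumptions hold with an absolute $K$, and $\theta^*=0$. By symmetry, the first coordinate of $\bar\theta_n$ is non-positive with probability $1/2$.

Let $\bar X$ be the sample mean. With probability at least $1-4d/n$, we have $\|\bar X\|<1/2$. In that case $\nabla\Phi(\hat\theta_n)=\bar X$ and $\|\hat\theta_n\|\ge\frac23\|\bar X\|$. The first coordinate of this equation gives $(\hat\theta_n)_1\le(\bar X)_1-\|\bar X\|^2/54$. With $\zeta\sim\mathcal N(0,1)$ independent of a $\chi^2_{d-1}$ variable, we obtain
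$$\mathbb P\big((\hat\theta_n)_1\le0\big)\ge\mathbb P\Big(\zeta\le\frac{\chi^2_{d-1}}{54\sqrt n}\Big)-\frac{4d}n\ge\frac12+\frac{cd}{\sqrt n}$$
for $n\ge n_0$. $\square$

## 5. Conclusion and future directions

For Lipschitz convex losses satisfying (S) and (N), the law of the estimator is determined, up to $O(n^{-1/2})$ in fixed dimension, by the population objective $F$ and the covariance field $B$. For the regular problems of Theorem 2, the Gaussian approximation holds whenever $d^2/n\to0$, for any convex constraint, and it can fail when $d^2$ is of order $n$.

Some questions remain. We do not know the best power of $d$ in Theorem 1. We treat lattice scores, which arise in quantile regression with an intercept, only after adding the tilt $\tau_n$. We have not considered non-differentiable population risks or $U$-estimators.

## References

[1] A. Almudevar, C. Field and J. Robinson. The density of multivariate $M$-estimates. *Ann. Statist.* 28, 2000.

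[2] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[3] F. Bachoc and M. Fathi. Bounds in $L^1$ Wasserstein distance on the normal approximation of general $M$-estimators. *Electron. J. Stat.* 17, 2023.

[4] G. Bassett and R. Koenker. Asymptotic theory of least absolute error regression. *J. Amer. Statist. Assoc.* 73, 1978.

[5] P. C. Bellec, Y. Shen and C.-H. Zhang. Asymptotic normality of robust $M$-estimators with convex penalty. arXiv:2107.03826.

[6] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.

[7] V.-E. Brunel. Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

[8] Z.-J. Cai, J.-C. Yang and Z.-S. Zhang. Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

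[9] S. S. Chern, H. I. Levine and L. Nirenberg. Intrinsic norms on a complex manifold. In *Global Analysis*, Univ. Tokyo Press, 1969.

[10] D. Ferger. Minimizers of U-processes and their domains of attraction. arXiv:2503.14467.

[11] C. Field. Small sample asymptotic expansions for multivariate $M$-estimates. *Ann. Statist.* 10, 1982.

[12] C. J. Geyer. On the asymptotics of constrained $M$-estimation. *Ann. Statist.* 22, 1994.

[13] C. E. Gutiérrez and J. Manfredi. A direct obstacle proof of a dimension-free weak-type $(1,1)$ bound for the Gaussian Riesz transforms. arXiv:2610.26478.

[14] S. J. Haberman. Concavity and estimation. *Ann. Statist.* 17, 1989.

[15] X. He and Q.-M. Shao. On parameters of increasing dimensions. *J. Multivariate Anal.* 73, 2000.

[16] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806.

[17] A. Katsevich. Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

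[18] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[19] C. Louart. A central limit theorem for regularized $M$-estimators. arXiv:2608.15034.

[20] W. Niemiro. Asymptotics for $M$-estimators defined by convex minimization. *Ann. Statist.* 20, 1992.

[21] Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.

[22] S. Portnoy. On the central limit theorem in $\mathbb R^p$ when $p\to\infty$. *Probab. Theory Related Fields* 73, 1986.

[23] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.

[24] Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds for multivariate nonlinear statistics with applications to $M$-estimators and stochastic gradient descent algorithms. arXiv:2102.04923.

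[25] I. M. Skovgaard. On the density of minimum contrast estimators. *Ann. Statist.* 18, 1990.

[26] Y. Tang and N. Reid. Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

[27] P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[28] T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

## Appendix A. Proof of Lemma 3

It is enough to prove the bounds for sums of copies of the unsmoothed score $Y=Y(\theta)$. Indeed, for fixed $n$ and $\tau>0$, Lemma 1(iii) shows that the smoothed densities converge to the unsmoothed ones, uniformly in $\theta$ and $z$. The asserted bounds keep the latter away from zero on the range considered. They therefore transfer to small $\varepsilon$, with a larger $C$.

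**Step 1: exponential tilting.** The density $q_N$ is that of a sum of $N$ copies of $Y'=Y+\tau Z/\sqrt N$. Let $\Lambda(\zeta)=\log\mathbb Ee^{\zeta^\top Y'}$.

By (S) and $\tau^2\le N$, we have $|\mathbb Ee^{\zeta^\top Y'}-1|\le1/2$ on a complex ball of radius $c$. By Cauchy's estimates, the derivatives of $\Lambda$ of order at most four have norm at most $C$ on a smaller ball. On a still smaller real ball, $\nabla^2\Lambda\succeq cI$.

Let $x=\sqrt n\,z$ and $v=x/N$. There is a real $\lambda$ with $\nabla\Lambda(\lambda)=v$ and $\|\lambda\|\le C\|v\|$. Let $\psi$ be the characteristic function of $Y'-v$ under the law tilted by $e^{\lambda^\top Y'}$. Fourier inversion gives
$$q_N(x)=e^{N(\Lambda(\lambda)-\lambda^\top v)}\,\mathcal I,\qquad\mathcal I=(2\pi)^{-d}\int\psi(\xi)^N\,d\xi.\tag{16}$$
Here $\mathcal I$ is the density of the tilted sum at its mean. Put $\Sigma=\nabla^2\Lambda(\lambda)$ and $\mathcal I_0=(2\pi N)^{-d/2}(\det\Sigma)^{-1/2}$, so that $\mathcal I_0\ge(Cn)^{-d/2}$.

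**Step 2: low frequencies.** Let $\|\xi\|\le c_1$, with $c_1$ small, and put $\eta=\sqrt N\,\Sigma^{1/2}\xi$. Taylor's formula gives
$$N\log\psi(\xi)=-\tfrac12\|\eta\|^2+iP(\eta)/\sqrt N+R,\qquad|R|\le C\|\eta\|^4/N\le\|\eta\|^2/8,$$
where $P$ is a real cubic form with $\|\nabla P(\eta)\|\le C\|\eta\|^2$. Moreover,
$$\big|\operatorname{Re}e^{iP/\sqrt N+R}-1\big|\le P^2/(2N)+|R|e^{|R|}.$$
We integrate against the standard Gaussian law of $\eta$.

- Since $P$ is odd, the Gaussian Poincaré inequality gives $\mathbb EP^2\le Cd^2$.
- Where $\|\eta\|^2\le16d$, we have $|R|e^{|R|}\le Cd^2/n$.
- Where $\|\eta\|^2>16d$, we have $|R|e^{|R|}\le Cn^{-1}e^{-d}e^{\|\eta\|^2/4}$, whose mean is at most $C/n$.
- The region $\|\xi\|>c_1$ has Gaussian mass at most $Cd/n$.

So the frequencies $\|\xi\|\le c_1$ contribute $\mathcal I_0(1+O(d^2/n))$ to $\mathcal I$.

**Step 3: high frequencies when $\tau=\tau_n$.** We have $|\psi(\xi)|^N\le e^{-\tau^2\|\xi\|^2/2}$. The frequencies $\|\xi\|>c_1$ therefore contribute at most $e^{-c_1^2\tau^2/4}$. Choose $C_0=12/c_1^2$. This contribution is then at most $n^{-3d}\le\mathcal I_0/n$, and hence $\mathcal I=\mathcal I_0(1+O(d^2/n))$.

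**Step 4: high frequencies under (N).** Every characteristic function $\hat\mu$ satisfies $1-|\hat\mu(2\xi)|^2\le4(1-|\hat\mu(\xi)|^2)$. So the first part of (N) extends to $\|\xi\|\ge c_1$, with another constant.

The tilted law of $Y$ is within $C\|\lambda\|$ of the original one in total variation. If the constant in $\|z\|\le c\sqrt n$ is small enough, the tilted law therefore has two properties:

- its characteristic function has modulus at most $1-c$ on $\|\xi\|\ge c_1$;
- its $m$-th convolution power is $\mu=\alpha+\alpha'$, where $\alpha,\alpha'\ge0$, and $\alpha$ has mass at least $1/(2K)$ and density at most $K^d$.

Let $k=\lfloor N/m\rfloor$. The law of the tilted sum has $\mu^{*k}$ as a convolution factor. Remove from $\mu^{*k}$ the terms of its binomial expansion that contain fewer than two factors $\alpha$. This can only decrease $\mathcal I$.

The removed mass is at most $Cne^{-cn}$, which bounds the change in the low-frequency integral. What remains of $\mu^{*k}$ has Fourier transform
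$$\hat\alpha^2\sum_{j=0}^{k-2}(j+1)\,(\hat\alpha')^{j}\,\hat\mu^{\,k-2-j}.$$
On $\|\xi\|\ge c_1$, its modulus is at most $Cn^2e^{-cn}|\hat\alpha|^2$. By Plancherel's theorem, $(2\pi)^{-d}\int|\hat\alpha|^2\le K^d$. Since $d^2\le cn$, both errors are at most $\mathcal I_0/n$. Thus $\mathcal I\ge\mathcal I_0(1-Cd^2/n)$, uniformly in $\tau\in(0,1]$.

**Step 5: expansion.** Let $B'=B+\tau^2I/N$ and $\lambda_0=(B')^{-1}v$. Then $\lambda=\lambda_0+O(\|v\|^2)$, and the third derivative of $\Lambda$ at $0$ is $\kappa$. Since $\lambda$ is a critical point of $\zeta\mapsto\Lambda(\zeta)-\zeta^\top v$,
$$\Lambda(\lambda)-\lambda^\top v=-\tfrac12v^\top\lambda_0+\tfrac16\kappa[\lambda_0,\lambda_0,\lambda_0]+O(\|v\|^4).$$
Similarly,
$$\log\det\Sigma=\log\det B'+\operatorname{tr}\big((B')^{-1}\kappa[\lambda_0,\cdot,\cdot]\big)+O(d\|v\|^2).$$
Insert these expansions in (16). The remainders contribute $O(r^4/n)$ to $\log q_N(x)$.

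Finally, replace $N$ by $n$ and $B'$ by $B$. These are relative changes of order $(d+\tau^2)/n$. Since $r\le C\sqrt n$, they change the logarithm by $O(r^2(d+\tau^2)/n)$. This gives both bounds when $\tau=\tau_n$, and the lower bound under (N). $\square$
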